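# Recovering the Utility Function from the Optimal Allocations of the Modified Optimized Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified optimized certainty equivalent (MOCE) of Wu and Xu [16] splits an uncertain income into present cash and a random remainder, and values both with one utility function. We ask how much of that function the optimal split reveals when the income is $w+Z$, where $Z\ge0$ is a single fixed risk and the sure amount $w$ varies. For a broad class of densities, the answer is governed by $F(t)=\mathbb P(Z\le t)$ near the worst outcome $t=0$. If $F(t)$ is of order $t^\alpha$, then up to affine terms the utility functions compatible with the allocations are the nonnegative combinations of at most $\max\{1,\lceil\alpha\rceil-1\}$ functions, and this bound is attained. Thus the risk reveals every utility function exactly when $\alpha\le2$. A sum of two independent uniform risks does so, and a sum of three does not. We also show that the same threshold decides whether the robust MOCE built from observed allocations converges to the true MOCE.

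## 1 Introduction

Let $\xi$ be the random future income of a decision maker (DM) with utility function $u$. Modifying the optimized certainty equivalent of Ben-Tal and Teboulle [3], Wu and Xu [16] define

$$
\text{(MOCE)}\qquad M_u(\xi):=\sup_{x\in\mathbb R}\{u(x)+\mathbb E[u(\xi-x)]\},
$$

where $x$ is the amount allocated to the present. When $u$ is only known to lie in an ambiguity set $\mathcal U$, they use

$$
\text{(RMOCE)}\qquad R(\xi):=\sup_{x\in\mathbb R}\inf_{v\in\mathcal U}\{v(x)+\mathbb E[v(\xi-x)]\}.
$$

Their argument for the modification is that the optimal allocation depends on the DM's preference and not on its scaling. They also discuss recovering $u$ from the values $M_u$ [16, Proposition 2.3]. Those values are measured in utility units, so an observer sees only the allocation. This suggests the converse question: *does the optimal allocation determine the preference?*

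Adding an affine function to $u$ never changes the allocation, so recovery is meant up to affine terms and scale. Sure incomes reveal nothing, because every DM splits them in half. We study the next simplest experiment. One risk $Z$ is fixed, and the optimal allocation $x_u(w)$ for the income $w+Z$ is observed for every $w\in\mathbb R$.

The effect of $u$ on saving under income risk is classical, see Leland [13] and Kimball [12]. For the inverse problem, Dybvig and Polemarchakis [10] recover utility from asset demands at varying prices. Cox, Hobson and Obłój [9] work in continuous time with time-dependent utility. They find infinitely many compatible utilities without risk, and they derive a consistency condition in a complete market. Washburn and Simons [15] identify a function from a deterministic splitting rule with unequal weights. In preference robust optimization, ambiguity sets are usually narrowed by lottery comparisons [2, 6].

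The closest results concern identification in Euler equations. Escanciano et al. [11], Chen et al. [7] and Christensen [8] prove uniqueness of a positive eigenfunction by Perron–Frobenius arguments under compactness assumptions, and [11] also derives finite dimensionality from compactness. Those uniqueness theorems do not cover our equation, for which $1$ and $u'$ are both positive eigenfunctions with eigenvalue one. The equation can also be read as asking for the invariant measures of a random homeomorphism of the line. Brofferio, Buraczewski and Szarek [5] prove uniqueness for such systems when they do not escape to infinity, whereas ours escapes already for exponential utility.

In this paper, we bound the number $n(u)$ of independent utility functions that share the allocations of $u$, with no compactness, recurrence or growth condition. Under mild conditions on the density of $Z$, we prove for each integer $J\ge2$ that

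$$
n(u)<J\ \text{ for every }u\quad\Longleftrightarrow\quad \liminf_{t\downarrow0}\frac{F(t)}{t^J}>0. \tag{1}
$$

To our knowledge, neither the bound nor its sharpness was known. The proof multiplies $J$ estimates around a cycle. For $J=2$, this step was suggested by the square root in Birkhoff's contraction coefficient [4]. We also use Doob's device of dividing one harmonic function by another.

Section 2 describes the compatible utility functions. Section 3 proves the upper bound, and Section 4 shows that it is sharp. Section 5 applies the results to RMOCE, and Section 6 concludes.

## 2 Properties of compatible utility functions

Let $\mathscr U$ be the set of nondecreasing concave functions from $\mathbb R$ to $\mathbb R$. Let $\mathscr U_0$ consist of its strictly concave differentiable members. The first assumption below holds throughout. The second is used only where stated.

**Assumption 2.1.** $Z$ has a finite mean and a density $f$. For some $\bar z\in(0,\infty]$, $f$ is positive almost everywhere on $(0,\bar z)$ and vanishes outside this interval.

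**Assumption 2.2.** $f$ is monotone on $(0,t_0)$ for some $t_0\in(0,\bar z)$.

Fix $u\in\mathscr U_0$. We call $v\in\mathscr U$ *compatible* with $u$ if, for every $w$, the point $x_u(w)$ maximizes $v(x)+\mathbb E[v(w+Z-x)]$. It is convenient to reverse the axis and put

$$
H_u(y):=u'(-y)-u'(+\infty).
$$

This function is continuous, positive and strictly increasing, and it vanishes at $-\infty$. The function $y\mapsto\mathbb E[H_u(y-Z)]$ is continuous and strictly increasing, lies strictly below $H_u$, and has the same limits at $\pm\infty$. Hence

$$
\mathbb E[H_u(\sigma(y)-Z)]=H_u(y)
$$

defines an increasing homeomorphism $\sigma$ of $\mathbb R$ with $\sigma(y)>y$. As $\sigma$ has no fixed point, its iterates tend to $+\infty$. Define

$$
(TG)(y):=\mathbb E[G(\sigma(y)-Z)]=\int G(z)f(\sigma(y)-z)\,dz,
$$

$$
\mathcal C:=\{G:\ G\text{ is continuous and nondecreasing},\ G(-\infty)=0,\ TG=G\}.
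$$

Let $n(u)$ be the dimension of the linear span of $\mathcal C$. Since $H_u\in\mathcal C$, we have $n(u)\ge1$.

**Proposition 2.1.** *Let $u\in\mathscr U_0$.*

*(i) The optimal allocation is unique, and $x_u(w)=-y$ if and only if $w=-y-\sigma(y)$. In particular, $x_u$ is an increasing homeomorphism and $2x_u(w)-w=\sigma(y)-y$.*

*(ii) A function $v\in\mathscr U$ is compatible with $u$ if and only if it is differentiable and $v'(x)=c+G(-x)$ for some $c\ge0$ and $G\in\mathcal C$.*

*(iii) Every nonzero element of $\mathcal C$ is positive everywhere.*

*(iv) If $n(u)<\infty$, then $\mathcal C$ is the set of nonnegative combinations of $n(u)$ linearly independent functions.*

**Proof.** Parts (i) and (ii). Each $v\in\mathscr U$ is Lipschitz on right half-lines, and $v'_+$ has at most countably many discontinuities. By dominated convergence, $s\mapsto\mathbb E[v(s+Z)]$ has the continuous derivative $\mathbb E[v'_+(s+Z)]$. So $x$ is optimal for $v$ at $w$ if and only if

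$$
v'_+(x)\le\mathbb E[v'_+(w-x+Z)]\le v'_-(x). \tag{2}
$$

For $v=u$ and $x=-y$, this reads $H_u(y)=\mathbb E[H_u(-w-y-Z)]$, which proves (i).

If $v$ is compatible, then (2) provides a continuous selection of its superdifferential, so $v$ is continuously differentiable. With $c=v'(+\infty)$ and $G(y)=v'(-y)-c$, condition (2) along the curve $x_u$ is exactly $TG=G$. The converse follows from the same identity.

Part (iii). If $G(y)=0$, then $G(\sigma(y)-Z)=0$ almost surely. Since $0$ is in the support of $Z$, we get $G(\sigma(y))=0$. Iteration and monotonicity give $G\equiv0$.

Part (iv). Write $G\preceq G'$ if $G'-G$ is nondecreasing. The operator $T$ preserves this order, and $\mathcal C$ is the positive cone of its span. Given $G,G'\in\mathcal C$, let $W$ be the distribution function of the measure $dG\vee dG'$. Then $TW\succeq G,G'$, and so

$$
W\preceq TW\preceq T^2W\preceq\cdots\preceq G+G'.
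$$

The limit belongs to $\mathcal C$. Any upper bound of $G,G'$ in the span dominates $W$, and hence every $T^mW$. So the limit is the least upper bound, and the span is a vector lattice. By Yudin's theorem, a closed generating lattice cone in a finite-dimensional space is generated by a basis [1, Chapter 3]. ∎

In particular, $n(u)=1$ means that the allocations determine $u$ up to scale and affine terms.

## 3 Upper bound on the number of compatible utility functions

**Theorem 3.1.** *Let $u\in\mathscr U_0$ and suppose that $n(u)\ge J\ge2$.*

*(i) We have $x_u(w)-w/2\to0$ as $w\to-\infty$, and $|x|^{-1}\log u'(x)\to\infty$ as $x\to-\infty$.*

*(ii) If Assumption 2.2 holds, then $\liminf_{t\downarrow0}F(t)/t^J=0$.*

Part (i) shows that Lipschitz and exponential utility functions are recovered under Assumption 2.1 alone. It also gives an observable test. Recovery can fail only if the allocation approaches $\xi_{\min}/2=w/2$, the lower bound in [16, Proposition 2.1].

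### 3.1 Running maxima

Choose linearly independent $G_1=H_u,G_2,\dots,G_J\in\mathcal C$ and set $H:=G_1+\dots+G_J$. Then $H\in\mathcal C$ is positive and strictly increasing.

**Lemma 3.1.** *Let $G\in\mathcal C$ and $\rho=G/H$.*

*(i) For every $b$, the function $\rho$ has a largest maximizer $p(b)$ on $(-\infty,b]$, and $p(b)\ge\sigma^{-1}(b)$.*

*(ii) We have $p(\sigma(p(b)))>b$. In particular, $\sigma(p(b))>b$.*

**Proof.** We use the following observation twice. If $D$ is continuous, $TD=D$, and $D\le D(y)$ on $(-\infty,\sigma(y)]$, then $D(\sigma(y))=D(y)$. Indeed, $D(\sigma(y)-Z)=D(y)$ almost surely, and $0$ is in the support of $Z$.

Part (i). Let $\kappa$ be the maximum of $\rho$ on $[\sigma^{-1}(b),b]$, and let $D=G-\kappa H$. Suppose that $D$ is positive somewhere on $(-\infty,b]$. As $D(-\infty)=0$, it has a largest maximizer $y$ there, and $y<\sigma^{-1}(b)$. By the observation, $\sigma(y)$ is a larger maximizer, a contradiction. Hence $\rho\le\kappa$ on $(-\infty,b]$.

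Part (ii). Write $p=p(b)$. If $\rho$ exceeds $\rho(p)$ somewhere on $(-\infty,\sigma(p)]$, then all its maximizers there lie to the right of $b$. Otherwise, the observation applied to $G-\rho(p)H$ gives $\rho(\sigma(p))=\rho(p)$. Then $p(\sigma(p))=\sigma(p)$, and $\sigma(p)>b$ because $p$ is the largest maximizer on $(-\infty,b]$. ∎

**Lemma 3.2.** *There are functions $\rho_1,\dots,\rho_J$ with $\rho_jH,\,(1-\rho_j)H\in\mathcal C$, and constants $\omega\in(0,1)$ and $b_0$, with the following property. Put $\mu_j(b):=\max_{y\le b}\rho_j(y)$. Then for all $b\ge b_0$,*

$$
\mu_j(b)-\rho_j(y)+\mu_k(b)-\rho_k(y)\ge\omega\qquad(j\ne k,\ y\in\mathbb R), \tag{3}
$$

$$
H(\sigma^{-1}(b))\le(1-\omega)H(b). \tag{4}
$$

**Proof.** Let $K\subset\mathbb R^J$ be the closed convex hull of the range of $(G_1,\dots,G_J)/H$. It is compact, and it spans $\mathbb R^J$ by linear independence. A compact convex set is the closed convex hull of its exposed points [14, Theorem 18.7], so $K$ has at least $J$ of them.

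Choose linear functionals $\ell_1,\dots,\ell_J$ whose maximizers on $K$ are unique and distinct. The coordinates sum to one on $K$. After adding a constant to the coefficients of $\ell_j$ and rescaling, we may therefore assume that they lie in $[0,1]$. Put $\rho_j:=\ell_j(G_1,\dots,G_J)/H$. Then $\rho_jH$ and $(1-\rho_j)H$ belong to $\mathcal C$.

For $j\ne k$, the continuous function $(\max_K\ell_j-\ell_j)+(\max_K\ell_k-\ell_k)$ is positive on $K$. So it is at least $2\omega$ for some $\omega\in(0,1)$. Since $\mu_j(b)\uparrow\max_K\ell_j$, inequality (3) holds for large $b$.

Let $p_j(b)$ be the largest maximizer of $\rho_j$ on $(-\infty,b]$. Taking $y=p_2(b)$ in (3) shows that $\rho_1$ oscillates by at least $\omega$ on $[\sigma^{-1}(b),b]$. On the other hand, monotonicity of $\rho_1H$ and $(1-\rho_1)H$ gives

$$
|\rho_1(y)-\rho_1(y')|\le1-H(y)/H(y')\qquad(y<y').
$$

This proves (4). ∎

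Starting from $b_0$, define

$$
b_{i+1}:=\sigma\Big(\min_jp_j(b_i)\Big),\qquad d_i:=b_{i+1}-b_i.
$$

**Lemma 3.3.** *We have $d_i>0$ and $b_{i+J+1}>\sigma(b_i)$. Consequently $b_i\to\infty$ and $\sum_id_i=\infty$.*

**Proof.** By Lemma 3.1(ii), $d_i>0$, and an index $j$ attaining the minimum at step $l$ satisfies $p_j(b_{l+1})>b_l$. Each $p_j$ is nondecreasing. Hence, for $l\ge i$, the number of indices with $p_j(b_l)\le b_i$ falls at every step until it reaches zero. It is zero at $l=i+J$, which gives $b_{i+J+1}>\sigma(b_i)$. ∎

### 3.2 Proof of Theorem 3.1

Put $B_i:=b_{i+J+2}$, so that $B_i>\sigma(b_{i+1})$, and let

$$
\varepsilon_i:=\sum_{j=1}^J\big(\mu_j(B_i)-\mu_j(b_i)\big).
$$

Each $\mu_j$ is nondecreasing with values in $[0,1]$, so

$$
\sum_i\varepsilon_i\le J(J+2). \tag{5}
$$

Fix $i$ and write $p_j=p_j(b_i)$. These points are distinct by (3), and they tend to infinity with $i$ by Lemma 3.1(i). Relabel them, for this $i$ only, so that

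$$
p_1<\dots<p_J\le b_i<b_{i+1}=\sigma(p_1).
$$

The functions $g_j:=(\mu_j(B_i)-\rho_j)H$ satisfy $Tg_j=g_j$, and $0\le g_j\le H$ on $(-\infty,B_i]$. By the definition of $\varepsilon_i$ and by (3), for $k\neq j$,

$$
g_j(p_j)\le\varepsilon_iH(p_j),\qquad g_j(p_k)\ge\omega H(p_k),\qquad g_j+g_k\ge\omega H. \tag{6}
$$

**Step 1: $\sigma(y)-y$ is bounded for $y\ge b_0$.** Choose $a>0$ with $F(a)^2>1-\omega$. Suppose that $y\ge b_0$ and $\sigma(y)-y\ge2a$, and put $b=y+a$. From $TH=H$ we obtain

$$
H(y)\ge F(a)H(\sigma(y)-a)\ge F(a)H(b),\qquad H(\sigma^{-1}(b))\ge F(a)H(y).
$$

Together these contradict (4). Also $\sigma(y)-y<\bar z$, since otherwise $H(\sigma(y)-Z)>H(y)$ almost surely. Thus $\sigma(y)-y<L:=\min\{2a,\bar z\}$ for $y\ge b_0$.

**Step 2: proof of Part (i).** For $j=1,2$,

$$
\varepsilon_iH(p_j)\ge g_j(p_j)\ge\int_{b_i}^{b_{i+1}}g_j(z)f(\sigma(p_j)-z)\,dz.
$$

On the range of integration, $H(z)\ge H(p_j)$. Dividing by $H(p_j)$, adding, and using (6) gives

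$$
2\varepsilon_i\ge\omega\int_{b_i}^{b_{i+1}}\min_{j=1,2}f(\sigma(p_j)-z)\,dz. \tag{7}
$$

For large $i$, both arguments of $f$ lie in $(0,L)$. Let $\lambda(\delta)$ be the Lebesgue measure of $\{t\in(0,L):f(t)<\delta\}$. Then $2\varepsilon_i\ge\omega\delta(d_i-2\lambda(\delta))$. Since $\varepsilon_i\to0$, we have $\limsup_id_i\le2\lambda(\delta)$. Assumption 2.1 gives $\lambda(\delta)\to0$ as $\delta\downarrow0$, so $d_i\to0$.

For $y\in[b_i,b_{i+1}]$ we have $\sigma(y)-y\le B_i-b_i$, and this tends to zero. By Proposition 2.1(i), the first assertion of Part (i) follows. Iterating (4) now yields

$$
H(y-t)/H(y)\to0\quad\text{as }y\to\infty,\ \text{for every fixed }t>0. \tag{8}
$$

Thus $y^{-1}\log H(y)\to\infty$. Apply Lemma 3.1(i) to $\rho=H_u/H$. For $b\ge0$ it gives

$$
u'(-b)\ge H_u(p(b))\ge\rho(0)H(\sigma^{-1}(b)),
$$

which proves the second assertion.

**Step 3: proof of Part (ii).** Suppose first that $f$ is nonincreasing on $(0,t_0)$. Then $f(t_0/2)>0$, and (7) gives $2\varepsilon_i\ge\omega f(t_0/2)d_i$ for large $i$. This contradicts (5) and Lemma 3.3. So $f$ is nondecreasing on $(0,t_0)$.

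By Step 2 and (8), we may take $i$ so large that

$$
B_i-b_i\le t_0/2,\qquad H(\sigma(p_k)-t_0/2)\le\tfrac\omega2H(p_k)\quad\text{for all }k.
$$

We claim that

$$
g_j(y)\ge\tfrac\omega2H(p_k)\qquad\text{for }k\ne j\text{ and }p_k\le y\le b_{i+1}. \tag{9}
$$

Indeed, $0\le\sigma(y)-\sigma(p_k)\le t_0/2$. For $z\in(\sigma(p_k)-t_0/2,\sigma(p_k))$, monotonicity of $f$ then gives $f(\sigma(y)-z)\ge f(\sigma(p_k)-z)$. Since $0\le g_j\le H$ on $(-\infty,\sigma(y)]$,

$$
g_j(y)\ge\int_{\sigma(p_k)-t_0/2}^{\sigma(p_k)}g_j(z)f(\sigma(p_k)-z)\,dz\ge g_j(p_k)-H(\sigma(p_k)-t_0/2).
$$

Now (9) follows from (6).

Taking $k=j-1$ and $y=p_j$ in (9), we obtain

$$
\varepsilon_iH(p_j)\ge\tfrac\omega2H(p_{j-1}),\qquad j=2,\dots,J.
$$

Taking $j=1$ and $k=J$ closes the cycle:

$$
\varepsilon_iH(p_1)\ge\int_{b_i}^{b_{i+1}}g_1(z)f(b_{i+1}-z)\,dz\ge\tfrac\omega2F(d_i)H(p_J).
$$

When these $J$ inequalities are multiplied, the values of $H$ cancel and

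$$
\varepsilon_i\ge\tfrac\omega2F(d_i)^{1/J}.
$$

By (5), $\sum_iF(d_i)^{1/J}<\infty$. Since $d_i\to0$ and $\sum_id_i=\infty$, this forces $\liminf_{t\downarrow0}F(t)/t^J=0$. ∎

## 4 Sharpness of the bound

### 4.1 A staircase construction

We build a marginal utility whose steps fall into $J$ interlaced families, which $T$ almost keeps apart. For $J\ge2$, define

$$
\psi(t):=F(4^Jt)\,F(4^{-J}t)^{-1+1/J},
$$

and note that $\psi(t)\ge F(t)^{1/J}$.

**Proposition 4.1.** *Suppose that $\sum_{m\ge1}\psi(2^{-m})<\infty$ and $\liminf_{m\to\infty}2^m\psi(2^{-m})=0$. Then $n(u)\ge J$ for some $u\in\mathscr U_0$.*

**Proof. Step 1: the utility function.** Choose $m_1<m_2<\cdots$ with $2^{m_l}\psi(2^{-m_l})\le2^{-l}$. Let $d_1,d_2,\dots$ now denote the list $1/2,1/4,\dots$ in decreasing order, with each $2^{-m_l}$ repeated $2^{m_l}$ times. Then

$$
d_k/2\le d_{k+1}\le d_k,\qquad\sum_kd_k=\infty,\qquad\sum_k\psi(d_k)<\infty.
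$$

Set $h_0=1$ and $h_k=3F(d_{k+J})^{-1/J}h_{k-1}$. Because $4^{-J}d_k\le d_{k+2J}$, we have

$$
\frac{h_{k-1}}{h_k}\le\psi(d_k),\qquad
\frac{h_{k+J}}{h_k}\ge\frac{3^J}{F(d_{k+J})},\qquad
\frac{h_{k+J-1}}{h_k}\le3^JF(4^{-J}d_k)^{-1+1/J}. \tag{10}
$$

Since $Z$ has a density, we can choose $\tau_k\in(0,d_k]$ with

$$
h_{k+1}\sup_a\mathbb P(a\le Z\le a+\tau_k)\le2^{-k}.
$$

Put $y_1=0$, $z_k=y_k+d_k$, $y_{k+1}=z_k+\tau_k$ and $I_k=[y_k,z_k]$. Define $H(y)=h_1e^y$ for $y\le0$. For $y\ge0$, interpolate linearly between the values $H(y_k)=h_k$ and $H(z_k)=2h_k$.

Since $y_k\to\infty$ and $h_{k+1}\ge3h_k$, the function $H$ is continuous and strictly increasing on $\mathbb R$. Thus $u(x):=\int_0^xH(-t)\,dt$ belongs to $\mathscr U_0$, and $H_u=H$. Let $\sigma$ and $T$ be those of $u$.

**Step 2: values on $I_k$ come mostly from $I_{k+J}$.** Let $k\ge2$ and $y\in I_k$. By (10),

$$
\mathbb E[H(z_{k+J}-Z)]\ge h_{k+J}F(d_{k+J})>2h_k\ge H(y),
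$$

so $\sigma(y)<z_{k+J}$. Write $Y=\sigma(y)-Z$. If $Y\notin I_{k+J}$, there are three cases.

- The event $Y\le z_{k-1}$ contributes at most $2h_{k-1}$ to $\mathbb E[H(Y)]$.
- If $z_{k-1}<Y\le z_{k+J-1}$, then $Z\le z_{k+J}-z_{k-1}\le(2J+3)d_k\le4^Jd_k$. This event contributes at most $2h_{k+J-1}F(4^Jd_k)$.
- The event $z_{k+J-1}<Y<y_{k+J}$ contributes at most $2^{-k}$, by the choice of $\tau_{k+J-1}$.

Using (10) and $H(y)\ge h_k\ge1$, we conclude that

$$
\mathbb E[H(Y);\,Y\notin I_{k+J}]\le e_kH(y),\qquad e_k:=2(1+3^J)\psi(d_k)+2^{-k}. \tag{11}
$$

The sequence $(e_k)$ is summable.

**Step 3: $J$ independent fixed points.** Put $z_0=-\infty$. For $j=1,\dots,J$, let $H_j$ be the distribution function of $dH$ restricted to the union of the intervals $(z_{k-1},z_k]$ with $k\equiv j\pmod J$. Then $\sum_jH_j=H$.

Let $k\ge2$ and $k\equiv j$. On $I_k$ we have $H-H_j\le2h_{k-1}\le e_kH$. Moreover, $0\le T^m(H-H_j)\le H$ everywhere. Induction on $m$, using (11), gives

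$$
H-T^mH_j\le(e_k+e_{k+J}+\dots+e_{k+mJ})H\quad\text{on }I_k. \tag{12}
$$

The averages $A_{N,j}:=N^{-1}\sum_{m<N}T^mH_j$ are nonnegative and nondecreasing, and their sum over $j$ is $H$. Their increments are therefore bounded by those of $H$. By the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to functions $G_j$ with $\sum_jG_j=H$. Since $|TA_{N,j}-A_{N,j}|\le H/N$, dominated convergence gives $G_j\in\mathcal C$.

Choose $k_j\equiv j$ so large that $\sum_{k\ge k_j}e_k<1/2$. By (12), the stochastic matrix $[G_l(y_{k_j})/H(y_{k_j})]_{j,l}$ has diagonal entries above $1/2$. It is strictly diagonally dominant, hence nonsingular. So $G_1,\dots,G_J$ are linearly independent. ∎

### 4.2 The exact threshold

We say that $F$ is *doubling* if $F(2t)\le CF(t)$ for some constant $C$ and all small $t>0$.

**Theorem 4.1.** *Let Assumption 2.2 hold and let $F$ be doubling. Then (1) holds for every integer $J\ge2$, with $u$ ranging over $\mathscr U_0$. In particular, if $F(t)/t^\alpha$ is bounded away from $0$ and $\infty$ near $t=0$, then*

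$$
\max_{u\in\mathscr U_0}n(u)=\max\{1,\lceil\alpha\rceil-1\}.
$$

**Proof.** If the limit inferior in (1) is positive, Theorem 3.1(ii) gives $n(u)<J$ for all $u$.

Suppose that it is zero. Then $f$ cannot be nonincreasing near $0$, so it is nondecreasing there and $F(t)=O(t)$. Doubling gives $\psi(t)=O(F(t)^{1/J})$. Hence $\sum_m\psi(2^{-m})<\infty$. For $2^{-m}\le t<2^{1-m}$, we have

$$
2^mF(2^{-m})^{1/J}\le2\,(F(t)/t^J)^{1/J},
$$

so $\liminf_m2^m\psi(2^{-m})=0$. Proposition 4.1 now applies.

Finally, if $F(t)$ is of order $t^\alpha$, then $F$ is doubling, and the limit inferior vanishes exactly when $J<\alpha$. ∎

**Example 4.1.** The table includes the four families used in the numerical tests of [16]. Each law is shifted so that its worst outcome is $0$.

| Law of $Z$ | Order of $F$ at $0$ | $\sup_u n(u)$ |
|---|---|---|
| Uniform, or Pareto with finite mean | $t$ | $1$ |
| Sum of $m\ge2$ independent uniform risks | $t^m$ | $m-1$ |
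| Gamma with shape $\alpha\le2$ | $t^\alpha$ | $1$ |
| Gamma with shape $\alpha>2$ | $t^\alpha$ | $\lceil\alpha\rceil-1$ |
| Lognormal | smaller than every power | $\infty$ |

The lognormal law is not doubling, so we use Proposition 4.1 directly. Here $\log F(t)\sim-c(\log t)^2$ for some $c>0$. Thus $\log\psi(t)\sim-(c/J)(\log t)^2$, and the proposition applies for every $J$.

## 5 RMOCE based on observed allocations

Allocations cannot detect the affine terms or the scale of $u$. We fix these by prescribing $u(0)$, $u(1/2)$ and $u(1)$, which amounts to a normalization and one standard gamble question. Let $w_1,w_2,\dots$ be dense in $\mathbb R$, and define

$$
\mathcal U_N:=\{v\in\mathscr U:\ v=u\text{ on }\{0,\tfrac12,1\},\ x_u(w_i)\text{ is optimal for }v\text{ at }w_i\text{ for all }i\le N\}.
$$

Let $\mathcal U_\infty$ be the set of compatible functions that agree with $u$ on $\{0,\frac12,1\}$. Denote the corresponding RMOCE values by $R_N$ and $R_\infty$.

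**Theorem 5.1.** *The following assertions hold.*

*(i) For every $u\in\mathscr U_0$ and every bounded income $\xi$, we have $R_N(\xi)\uparrow R_\infty(\xi)$.*

*(ii) If $n(u)<\infty$, then $\mathcal U_\infty$ is a polytope of dimension at most $n(u)-1$. If $n(u)=1$, then $\mathcal U_\infty=\{u\}$.*

*(iii) Let Assumption 2.2 hold and let $F$ be doubling. Then $R_N(\xi)\to M_u(\xi)$ for all $u\in\mathscr U_0$ and all bounded $\xi$ if and only if $\liminf_{t\downarrow0}F(t)/t^2>0$.*

**Proof.** Part (i). We first show that any sequence $v_N\in\mathcal U_N$ has a subsequence converging locally uniformly to a member of $\mathcal U_\infty$. The set

$$
A:=\{a:\ \sup_N(v_N)'_+(a)<\infty\}
$$

contains $1$ and every point to the right of any of its members. Suppose that $a^*:=\inf A$ is finite. The observed allocations are dense, and $w-x_u(w)<x_u(w)$. So we can choose $i$ and $t>0$ such that $x=x_u(w_i)$ and $s=w_i-x$ satisfy $s+t<a^*<x$. For $N\ge i$, condition (2) gives

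$$
F(t)\,(v_N)'_+(s+t)\le(v_N)'_-(x).
$$

The right side is bounded in $N$, so $s+t\in A$, a contradiction.

Thus the $v_N$ are uniformly Lipschitz on each right half-line, and a subsequence converges locally uniformly to some $v\in\mathscr U$. By dominated convergence, $x_u(w_i)$ is optimal for $v$ at every $w_i$. By continuity, $v\in\mathcal U_\infty$.

Clearly $R_N\le R_{N+1}\le R_\infty$. Suppose that $\lim_NR_N(\xi)<c<R_\infty(\xi)$. Choose $x$ such that $v(x)+\mathbb E[v(\xi-x)]>c$ for all $v\in\mathcal U_\infty$. For each $N$, some $v_N\in\mathcal U_N$ gives a value below $c$ at this $x$. Passing to a convergent subsequence yields a contradiction.

Part (ii). Let $G_1,\dots,G_n$ generate $\mathcal C$, as in Proposition 2.1(iv). Put $v_0(x)=x$ and $v_j(x)=\int_0^xG_j(-t)\,dt$. By Proposition 2.1(iii), each $v_j(1)$ is positive. So the compatible functions agreeing with $u$ at $0$ and $1$ form an $n$-dimensional simplex. The hyperplane $v(1/2)=u(1/2)$ contains $u$. It misses the affine vertex, because $u$ is strictly concave. Its intersection with the simplex is therefore a nonempty polytope of dimension at most $n-1$.

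Part (iii). If the limit inferior is positive, apply Theorem 3.1(ii) with $J=2$, and then Parts (i) and (ii).

Otherwise, Theorem 4.1 gives $\tilde u$ with $n(\tilde u)\ge2$. Choose independent $G_1=H_{\tilde u}$ and $G_2$ in its cone, and define $v_0,v_1,v_2$ as above. Then $u:=v_0+v_1+v_2$ belongs to $\mathscr U_0$ and has the same allocations as $\tilde u$.

The functions $1,v_0,v_1,v_2$ are linearly independent, so some nonzero combination $\phi$ of them vanishes at $0,\frac12,1$. For small $\delta>0$, both $u+\delta\phi$ and $u-\delta\phi$ belong to $\mathcal U_\infty$. One of them, say $v$, satisfies $v(t)<u(t)$ at some $t$. For the sure income $\xi=2t$,

$$
R_\infty(\xi)\le M_v(\xi)=2v(t)<2u(t)=M_u(\xi).\qquad∎
$$

## 6 Conclusion

We have studied what the optimal MOCE allocations under one income risk reveal about the utility function. First, they determine it up to scale and affine terms whenever marginal utility grows at most exponentially in losses. Second, without any growth condition, the order of $F$ at the worst outcome gives the exact maximal number of independent compatible utility functions. Third, the RMOCE built from observed allocations is consistent for every DM precisely when $F$ vanishes no faster than quadratically.

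The last two statements use Assumption 2.2 and doubling. The upper bound does not need doubling, but without it we prove sharpness only under the conditions of Proposition 4.1. Discrete risks, risks unbounded below and utility functions defined on a half-line are not covered.

## References

[1] C. D. Aliprantis and R. Tourky, *Cones and Duality*, American Mathematical Society, 2007.

[2] B. Armbruster and E. Delage, Decision making under uncertainty when preference information is incomplete, *Management Science* 61 (2015), 111–128.

[3] A. Ben-Tal and M. Teboulle, Expected utility, penalty functions, and duality in stochastic nonlinear programming, *Management Science* 32 (1986), 1445–1466.

[4] G. Birkhoff, Extensions of Jentzsch's theorem, *Transactions of the American Mathematical Society* 85 (1957), 219–227.

[5] S. Brofferio, D. Buraczewski and T. Szarek, On uniqueness of invariant measures for random walks on HOMEO(ℝ), arXiv:2008.01185.

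[6] B. Chen, J. Liu and H. Xu, Maximum utility split method for utility preference elicitation, arXiv:2606.12868.

[7] X. Chen, V. Chernozhukov, S. Lee and W. K. Newey, Local identification of nonparametric and semiparametric models, *Econometrica* 82 (2014), 785–809.

[8] T. M. Christensen, Nonparametric identification of positive eigenfunctions, *Econometric Theory* 31 (2015), 1310–1330.

[9] A. M. G. Cox, D. Hobson and J. Obłój, Utility theory front to back – inferring utility from agents' choices, arXiv:1101.3572.

[10] P. Dybvig and H. Polemarchakis, Recovering cardinal utility, *Review of Economic Studies* 48 (1981), 159–166.

[11] J. C. Escanciano, S. Hoderlein, A. Lewbel, O. Linton and S. Srisuma, Nonparametric Euler equation identification and estimation, *Econometric Theory* 37 (2021), 851–891.

[12] M. S. Kimball, Precautionary saving in the small and in the large, *Econometrica* 58 (1990), 53–73.

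[13] H. E. Leland, Saving and uncertainty: the precautionary demand for saving, *Quarterly Journal of Economics* 82 (1968), 465–473.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] J. Washburn and M. Simons, Uniqueness and reconstruction of reciprocal constitutive generators from equilibrium response maps, arXiv:2610.30146.

[16] Q. Wu and H. Xu, Preference robust modified optimized certainty equivalent, arXiv:2203.10762.
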